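\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand\sem[1]{[\![#1]\!]}
\newcommand\diff{\mathsf{diff}}
\newcommand\Reach{\mathit{Reach}}
\newcommand\Flat{\mathit{Flat}}
\newcommand\Kind{\mathit{Kind}}
\newcommand\Last{\mathit{Last}}
\newcommand\Once{\mathit{Once}}
\newcommand\Zero{\mathit{Zero}}
\newcommand\qhalt{q_{\mathrm{halt}}}
\newcommand\word{\mathit{word}}
\newcommand\tab{\mathsf{tab}}
\newcommand\Case[1]{\medskip\noindent\textsc{#1:}\enskip}

\title{No Term Order for Optimistic Lambda-Superposition\\
Has a Decidable Exact Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

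\begin{document}
\maketitle

\begin{abstract}
The term orders $\lambda$KBO and $\lambda$LPO compare two nonground terms by
approximating the question whether all their ground instances are ordered. We
show that no choice of ground order removes the need to approximate. For every
order that meets the ground requirements of optimistic $\lambda$-superposition,
the question is $\Pi^0_1$-hard, already for monomorphic terms with three
variables of type order at most five. One reduction serves all orders at once.
In contrast, we construct an order that meets the requirements and makes the
question decidable for monomorphic second-order terms without $\lambda$s and
parameters, although unification of such terms is undecidable.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Optimistic $\lambda$-superposition, due to Bentkamp et al.\ \cite{calculus}, is
a saturation calculus for higher-order logic. It is steered by an order $\succ$
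on ground terms modulo $\beta\eta$. This order must be total and well founded,
respect certain contexts and subterms, and make the truth values smallest. It
must also satisfy $u \succ u\>\diff(s,t)$, where $\diff$ is the Skolem symbol of
the extensionality axiom. We call such orders \emph{admissible}.

A prover, however, must compare terms with variables. The best it can do is to
regard $t$ as larger than $s$ whenever $t\theta \succ s\theta$ for all grounding
substitutions $\theta$. We call this relation the \emph{exact extension} of
$\succ$. Bentkamp, Blanchette, and Hetzenberger \cite{orders} designed two
admissible orders, $\lambda$KBO and $\lambda$LPO, together with algorithms that
approximate their exact extensions from below. The approximations lose some
simple comparisons, such as that of $y\>(y\>x) \lor \bot$ with $y\>x$. For the
first-order KBO and LPO over a total precedence, no loss is necessary, since
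their exact extensions are decidable \cite{comon,korovin-voronkov}. The calculus
leaves much freedom in the choice of the ground order, so one may hope that
another admissible order achieves the same for higher-order terms.

We show that there is no such order. From a two-counter machine, we compute two
monomorphic terms $t$ and $s$, built from the symbols $\lor$ and $\bot$ and three
variables of type orders one, two, and five, with the following properties
(Theorem~\ref{thm:main}):
\begin{itemize}
\item If the machine does not halt, then $t\theta \succ s\theta$ for every
  grounding $\theta$ and \emph{every} admissible order.
\item If the machine halts, there is one $\theta$ such that
  $s\theta \succ t\theta$ for \emph{every} admissible order.
\end{itemize}
Hence no exact extension is recursively enumerable. Moreover, from any sound
comparison algorithm, one can compute a pair of terms that the algorithm misses
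even though all admissible orders orient it.

The difficulty is that the order is unknown. We cannot appeal to weights or to a
precedence, and the requirements give no upper bound on a subterm that contains
a variable bound outside it. The reduction therefore relies on a single
comparison on which all orders agree: A term in which $x$ occurs below $f$ is
always at least as large as $f\>x$ (Sect.~\ref{sec:ground}). The requirement on
$\diff$ is what makes this true under binders. We then show that this one
pattern suffices to check a computation (Sect.~\ref{sec:fifth}).

One might suspect that the theorem merely reflects the undecidability of
unification. It does not. On monomorphic second-order terms without $\lambda$s
and parameters, unification is undecidable \cite{goldfarb}, and so are the exact
extensions of $\lambda$LPO and of $\lambda$KBO with finite weights and unit
coefficients. Yet we construct an admissible order whose exact extension is
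decidable on these terms (Sect.~\ref{sec:second}). We leave type orders three and
four open.

The earlier undecidability results on ordering constraints that we know of
concern one family of orders at a time. They use quantifier alternation
\cite{comon-treinen} or partial precedences and negation \cite{endrullis}. Our
reduction borrows its outline from Loader's work on $\lambda$-definability
\cite{loader-definability} and Urzyczyn's on intersection types \cite{urzyczyn},
in which finitely many tests force an unknown $\lambda$-term to describe a
computation. As in Dudenhefner's treatment of $\beta$-matching
\cite{dudenhefner}, some tests constrain the term's shape and others its
content. Representing a counter by a set of unspent names is familiar from
logics on data words \cite{demri-lazic}. What is new is that the tests must be
expressed through a single inequality in an unknown order.

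\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Terms}

We use the types and terms of Bentkamp et al.\ \cite[Sect.~2.1]{orders}. Terms
are $\beta\eta$-equivalence classes, and syntactic notions such as ``occurs''
refer to the $\eta$-long $\beta$-normal form. We write bound variables with names
and often omit $\eta$-expansions. In addition to its curried arguments, a symbol
may take \emph{parameters}, written in parentheses. A parameter contains no
variable bound outside it.

We fix a finite signature that contains the Boolean type $o$, the symbols
$\top, \bot : o$ and ${\land}, {\lor} : o \to o \to o$, and the symbol
$\diff : \Pi\alpha,\beta.\> (\alpha\to\beta,\, \alpha\to\beta) \Rightarrow \alpha$.
The calculus requires all of them \cite[Sect.~2]{calculus}. Their logical meaning
plays no role here; for example, $u \lor \bot$ and $u$ are different terms.

A \emph{base type} is a nonfunctional ground type. Base types have \emph{type
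order}~1. If $\kappa$ is a base type and $n \ge 1$, the type order of
$\tau_1 \to \cdots \to \tau_n \to \kappa$ is one more than the largest type order
of a $\tau_i$. A \emph{constant} is a symbol together with ground type arguments
and ground parameters. Thanks to $\diff$, every ground type $\tau$ has infinitely
many constants. One of them is
$\mathsf{d}_\tau = \diff\langle\tau,o\rangle(\lambda w.\>\bot,\> \lambda w.\>\bot)$.

A subterm of a ground term is \emph{yellow} if it contains no variable bound
outside it and is reached by descending into curried arguments and bodies of
$\lambda$s \cite[Definition~3.5]{calculus}. We write $u[s]$ for a term with a
distinguished yellow subterm $s$.

\subsection{Orders}

\begin{defi}
A strict partial order $\succ$ on ground terms, with reflexive closure $\succeq$,
is \emph{admissible} if the following conditions hold for all ground terms of
suitable types:
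\begin{enumerate}
\item[(A1)] $\succ$ is total and well founded;
\item[(A2)] $t \succ s$ implies $u[t] \succ u[s]$;
\item[(A3)] $u[s] \succeq s$;
\item[(A4)] $u \succ \bot \succ \top$ if $u \notin \{\top,\bot\}$;
\item[(A5)] $u \succ u\>\diff\langle\tau,\upsilon\rangle(s,t)$ if
  $s,t,u : \tau \to \upsilon$.
\end{enumerate}
It is \emph{weakly admissible} if (A2), (A3), and (A5) hold.
\end{defi}

These are the conditions that the calculus places on ground terms
\cite[Sect.~3.4]{calculus}. The ground $\lambda$KBO and $\lambda$LPO satisfy them
under side conditions on the weights and the precedence \cite[Sect.~3]{orders}.
Our lower bound needs only weak admissibility.

\begin{defi}
The \emph{exact extension} $\succ^\forall$ of $\succ$ is defined so that
$t \succ^\forall s$ if $t\theta \succ s\theta$ for all grounding substitutions
$\theta$. The relation $\succeq^\forall$ is obtained from $\succeq$ in the same
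way.
\end{defi}

\begin{lem}
\label{lem:mono}
Let $\succ$ be weakly admissible, and let $F = \lambda w.\>C : o \to o$ and
$u, v : o$ be ground. Then $u \succeq v$ implies $F\>u \succeq F\>v$. Moreover,
$F\>u \succeq u$ if $w$ occurs in $C$, and $F\>u = F\>v$ otherwise.
\end{lem}

\begin{proof}
The variable $w$ has a base type and does not occur in parameters. Hence
substituting $u$ for it creates no redex, and all resulting copies of $u$ are
yellow. For the first claim, replace these copies by $v$ one at a time, using
(A2). The second claim follows from (A3), and the third is immediate.
\end{proof}

\section{The Ground Level}
\label{sec:ground}

We first identify ground comparisons on which all weakly admissible orders agree.
In this section and the next, we fix two variables $x : o$ and $f : o \to o$. We
evaluate terms in a model with three values. Informally, 0 means that $x$ is
absent, 1 that $x$ occurs but never below $f$, and 2 that $x$ occurs below $f$.

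\begin{defi}
For every base type $\kappa$, let $D_\kappa$ be the chain $0 < 1 < 2$. Let
$D_{\tau\to\upsilon}$ consist of the monotone functions from $D_\tau$ to
$D_\upsilon$, ordered pointwise. For
$\tau = \tau_1 \to \cdots \to \tau_n \to \kappa$, define the \emph{default
element} $\delta_\tau \in D_\tau$ recursively by
\[
  \delta_\tau(g_1,\dots,g_n) = \max\nolimits_i\> g_i(\delta,\dots,\delta)
\]
where each $g_i$ is applied to the default elements of all its argument types and
$\max\emptyset = 0$. The \emph{value} $\sem{u}$ of a term is defined as usual,
with every constant of type $\tau$ denoting $\delta_\tau$ and with
\[
  \sem{x} = 1 \qquad\quad \sem{f}(0) = 0 \qquad\quad \sem{f}(1) = \sem{f}(2) = 2
\]
Values of any other free variables are supplied by a valuation.
\end{defi}

Values are invariant under $\beta\eta$-conversion. The symbol $\bot$ denotes $0$,
and $\lor$ denotes the maximum. An \emph{$(f,x)$-term} is a term of base type
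built from constants, $f$, $x$, and bound variables.

\begin{lem}
\label{lem:lower}
Let $u$ be an $(f,x)$-term, let $\succ$ be weakly admissible, and let $\theta$ be
grounding.
\begin{enumerate}
\item[(0)] If $\sem{u} = 0$, then $x$ does not occur in $u$.
\item[(1)] If $\sem{u} = 1$, then $u\theta \succeq x\theta$.
\item[(2)] If $\sem{u} = 2$, then $u\theta \succeq (f\>x)\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
By induction on the size of $u$, where each constant has size 1. The case $u = x$
is trivial.

\Case{Case $u = f\>v$}
If $\sem{v} = 0$, then $\sem{u} = 0$, and (0) follows from the induction
hypothesis. Otherwise, $\sem{u} = 2$. Let $F = f\theta$. If $\sem{v} = 1$, then
$v\theta \succeq x\theta$, and Lemma~\ref{lem:mono} gives
$F\>(v\theta) \succeq F\>(x\theta)$. If $\sem{v} = 2$, the same lemma gives either
$F\>(v\theta) = F\>(x\theta)$ or $F\>(v\theta) \succeq v\theta$, and
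$v\theta \succeq F\>(x\theta)$ holds by the induction hypothesis.

\Case{Case $u = \mathsf{c}\>u_1 \ldots u_n$ for a constant $\mathsf{c}$}
Let $u_i'$ be the term of base type obtained by applying $u_i$ to constants
$\mathsf{d}_\tau$. Its normal form arises from $u_i$ by deleting the leading
$\lambda$s and replacing their variables by constants. Hence $u_i'$ is an
$(f,x)$-term, it is smaller than $u$, and it contains $x$ if $u_i$ does. By
definition of the default elements, $\sem{u} = \max_i \sem{u_i'}$. By (A3) and
repeated use of (A5), $u\theta \succeq u_i\theta \succeq u_i'\theta$ for every
$i$. All three claims now follow from the induction hypothesis.
\end{proof}

Claim (2) has the following converse.

\begin{lem}
\label{lem:upper}
Let $u : o$ be an $(f,x)$-term whose only constants are $\lor$ and $\bot$. If
$\sem{u} \le 1$, there is a grounding $\theta$ such that
$(f\>x)\theta \succ u\theta$ for every weakly admissible $\succ$.
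\end{lem}

\begin{proof}
Write $u = C[v_1,\dots,v_n]$, where the context $C$ consists of $\lor$ only and
each $v_i$ is $x$, is $\bot$, or has the head $f$. A term with the head $f$ cannot
have the value 1. Thus, every $v_i$ other than $x$ has the value 0 and does not
contain $x$. Let $f\theta = \lambda w.\> C[w,\dots,w] \lor \bot$. This determines
$v_i\theta$ for all $v_i \not= x$. Let $x\theta$ be the disjunction of $\bot$ and
these terms. Then $x\theta \succeq v_i\theta$ for every $i$ by (A3). Using (A3)
and (A2), we get
\[
  (f\>x)\theta \succ C[x\theta,\dots,x\theta]
  \succeq C[v_1\theta,\dots,v_n\theta] = u\theta \qedhere
\]
\end{proof}

\begin{lem}
\label{lem:pure}
For every ground term $M$ whose type is built from $o$ and $\to$, there is a
ground term of the same type and value whose only constants are $\lor$ and $\bot$.
\end{lem}

\begin{proof}
Replace all base types in $M$ by $o$, which changes neither the domains nor the
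default elements. By induction on $\tau$, the defining equation of $\delta_\tau$
yields a term over $\lor$ and $\bot$ that denotes it. Substitute these terms for
the constants of $M$.
\end{proof}

\begin{rem}
The third value takes us out of a known decidable setting. If one records only
whether $x$ occurs, then $x$, $\bot$, and $\lor$ behave as divergence, termination,
and sequential composition in unary PCF, whose observational preorder is
decidable \cite{loader-unary}.
\end{rem}

\section{The Fifth-Order Level}
\label{sec:fifth}

A \emph{two-counter machine} has a finite set $Q$ of states, disjoint from
$\{0,1,2\}$, two distinct states $q_0, \qhalt \in Q$, and a nonempty finite set of
rules $(q, \mathit{op}, q')$. The state $q$ is the rule's \emph{source}, $q'$ is
its \emph{target}, and $\mathit{op}$ is $\mathsf{inc}_i$, $\mathsf{dec}_i$, or
$\mathsf{zero}_i$ for some $i \in \{1,2\}$. These operations increment counter
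$i$, decrement it provided that it is positive, and check that it is zero,
respectively. The machine \emph{halts} if some run from $q_0$ with both counters
zero reaches $\qhalt$. Halting is $\Sigma^0_1$-complete under many-one reductions
\cite{minsky}. We fix a machine for the following constructions.

\subsection{Scripts}

We represent a run by a term with one layer of binders for each step. Let
\[
  \gamma = o \to o \qquad\quad
  \sigma = \gamma \to \gamma \to (\gamma \to \gamma \to o) \to o \qquad\quad
  \rho = \gamma \to \sigma \to \cdots \to \sigma \to o
\]
where $\rho$ has one argument of type $\sigma$ for each rule. The type orders are
2, 4, and 5. We will need three terms of type $\gamma$:
\[
  I = \lambda w.\> w \qquad\quad
  O = \lambda w.\> \bot \qquad\quad
  \Phi = \lambda w.\> x \lor f\>w
\]
Notice that $\sem{\Phi}(0) = 1$ and $\sem{\Phi}(1) = \sem{\Phi}(2) = 2$. For a
rule $r$, let $j(r) = i$ if its operation is $\mathsf{inc}_i$ and $j(r) = 0$
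otherwise.

\begin{defi}
\label{def:script}
Let $\bar c$ consist of one variable $c_r : \sigma$ for each rule $r$. Given rules
$r_1,\dots,r_n$ with $n \ge 1$, consider a term of type $\rho$ of the form
$\lambda a_0\> \bar c.\> K_1$, where
\[
  K_m = c_{r_m}\> u_m\> v_m\> (\lambda a_m\> b_m.\> K_{m+1})
  \quad\text{for $1 \le m \le n$}
  \qquad\qquad K_{n+1} = \bot
\]
The variables $a_m : \gamma$ are \emph{state tokens}, and the variables
$b_m : \gamma$ are \emph{counter tokens}. Each token has a \emph{kind}. The kind
of $a_0$ is $q_0$. For $m \ge 1$, the kind of $a_m$ is the target of $r_m$, and the
kind of $b_m$ is $j(r_m)$. The term is a \emph{script} if these conditions are met
for every $m$:
\begin{enumerate}
\item[(S1)] $u_m$ is a token in scope whose kind is the source of $r_m$;
\item[(S2)] $v_m$ is a token in scope of kind $i$ if the operation of $r_m$ is
  $\mathsf{dec}_i$, and $v_m = O$ if $r_m$ is not a decrement;
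\item[(S3)] the target of $r_m$ is $\qhalt$ if and only if $m = n$.
\end{enumerate}
We say that step $m$ \emph{spends} the tokens among $u_m$ and $v_m$. The script is
\emph{honest} if in addition
\begin{enumerate}
\item[(H1)] $u_m = a_{m-1}$ for every $m$;
\item[(H2)] no counter token is spent twice;
\item[(H3)] if the operation of $r_m$ is $\mathsf{zero}_i$, then every $b_l$ of
  kind $i$ with $l < m$ is spent before step~$m$.
\end{enumerate}
\end{defi}

\begin{lem}
\label{lem:honest}
The machine halts if and only if there is an honest script.
\end{lem}

\begin{proof}
In an honest script, the rules lead from $q_0$ to $\qhalt$ by (S1), (H1), and (S3).
By (S2) and (H2), after each step the number of unspent tokens of kind $i$ equals
the number of increments minus the number of decrements of counter $i$. This
number is positive before each $\mathsf{dec}_i$, and by (H3) it is zero before each
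$\mathsf{zero}_i$. Hence the rules form a run. Conversely, take a shortest halting
run, let $u_m = a_{m-1}$, and let each decrement spend any unspent token of the
right kind.
\end{proof}

\subsection{Tests}

We examine a ground term $M : \rho$ by applying it to arguments that contain $f$
and $x$.

\begin{defi}
\label{def:tests}
A \emph{test} $X$ consists of a term $e_0 : \gamma$ and, for each rule
$r = (q,\mathit{op},q')$, a term $C_r = \lambda u\> v\> k.\> B_r$ of type $\sigma$.
We write $M\>X$ for $M$ applied to $e_0$ and the $C_r$. We use the following tests,
where $h : o$ is a term, $p \in Q \cup \{1,2\}$, and $i \in \{1,2\}$:
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Test & $e_0$ & $B_r$ \\
\midrule
$\Reach(h)$ & $I$ &
  $u\>(\hat v\>h)$ if $q' = \qhalt$, and $u\>(\hat v\>(k\>I\>I))$ otherwise
\\[2pt]
$\Flat$ & $\Phi$ &
  $x \lor u\>\bot \lor \hat v\>\bot \lor k\>\Phi\>\Phi$
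\\[2pt]
$\Kind_p$ & $E^p_{q_0}$ &
  $x \lor [q = p]\, f\>(u\>x) \lor [\mathit{op} = \mathsf{dec}_p]\, f\>(v\>x)
   \lor k\>E^p_{q'}\>E^p_{j(r)}$
\\[2pt]
$\Last$ & $I$ &
  $u\>(x \lor k\>I\>I \lor f\>(k\>O\>I))$
\\[2pt]
$\Once$ & $I$ &
  $\hat v\>(k\>O\>I \lor u\>(k\>I\>I \lor k\>O\>\Phi))$
\\[2pt]
$\Zero_i$ & $I$ &
  $\hat v\>(k\>I\>I \lor [\mathit{op} = \mathsf{inc}_i]\, f\>(k\>I\>O)
   \lor [\mathit{op} = \mathsf{zero}_i]\, x)$
\\
\bottomrule
\end{tabular}
\end{center}
Here, $\hat v$ stands for $v$ if $r$ is a decrement and for $I$ otherwise. The
expression $[P]\,N$ stands for $N$ if $P$ holds and for $\bot$ otherwise. Finally,
$E^p_{p'}$ is $O$ if $p' = p$ and $\Phi$ otherwise.

The tests other than $\Reach(h)$ are called \emph{checks}. A ground term $M$
\emph{passes} a check $X$ if $\sem{M\>X} \le 1$.
\end{defi}

The first three rows control the shape of $M$, and the last three control honesty.

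\begin{lem}
\label{lem:scripts-pass}
Let $M$ be a script. Then $M\>\Reach(h) = h$. Moreover, $M$ passes all checks if
and only if it is honest.
\end{lem}

\begin{proof}
Under $\Reach(h)$, every token is replaced by $I$, so the first claim follows from
(S3). The term $M\>\Flat$ is a disjunction of terms $x$, $\Phi\>\bot$, and $\bot$.
By (S1) and (S2), $M\>\Kind_p$ is a disjunction of terms $x$, $f\>\bot$, and
$\bot$. Thus, every script passes these checks.

For each remaining check $X$, the normal form of $M\>X$ is a tree over $\lor$,
$\bot$, $f$, and $x$. Its value is 2 if and only if it has a \emph{bad branch},
meaning one that goes through $f$ and ends in $x$. We can describe the branches by
unfolding $K_1, K_2, \dots$ in turn. At step $m$, a branch runs through $B_{r_m}$,
with $u$ and $v$ replaced by the terms assigned to the spent tokens. It either
ends there or enters a call $k\>e\>e'$. In the latter case, it assigns $e$ to $a_m$
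and $e'$ to $b_m$ and proceeds to $K_{m+1}$. An application of $I$ does not affect
the branch. An application of $O$ ends it in $\bot$. An application of $\Phi$ lets
it either end in $x$ or continue through $f$.

\Case{Check $\Last$}
We show that $M$ passes if and only if (H1) holds. A branch that goes through $f$
at step $m$ assigns $O$ to $a_m$. If $m = n$ or $u_{m+1} = a_m$, it then ends in
$\bot$. Hence (H1) excludes bad branches. Conversely, let $u_{m+1} \not= a_m$. Then
$m \ge 1$ by (S1). Choose $k\>I\>I$ before step $m$, $f\>(k\>O\>I)$ at step $m$, and
$x$ at step $m+1$. All state tokens spent on the way have been assigned $I$, so
this is a bad branch.

\Case{Check $\Once$}
Assuming (H1), we show that $M$ passes if and only if (H2) holds. Suppose that a
branch assigns $O$ to $a_m$. By (H1), $u$ is $O$ at the next step, so the only call
available there is $k\>O\>I$. By induction, the same is true of all later steps.
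Therefore, a branch assigns $\Phi$ to at most one counter token. It meets $f$ or $x$
only at steps that spend this token, and a bad branch needs two such steps.
Conversely, let $m < m'$ be the first two steps that spend $b_l$. Choose $k\>I\>I$
before step $l$, $k\>O\>\Phi$ at step $l$, and $k\>O\>I$ afterward. Going through $f$
at step $m$ and ending in $x$ at step $m'$ gives a bad branch.

\Case{Checks $\Zero_1$ and $\Zero_2$}
We show that $M$ passes both if and only if (H3) holds. A bad branch for $\Zero_i$
goes through $f$ at some step $l$ with the operation $\mathsf{inc}_i$, where it
assigns $O$ to $b_l$. It ends in $x$ at a step $m > l$ with the operation
$\mathsf{zero}_i$. No step in between spends $b_l$, since this would end the branch.
Thus, (H3) fails. Conversely, if (H3) fails for $l$ and $m$, choose
$f\>(k\>I\>O)$ at step $l$, $x$ at step $m$, and $k\>I\>I$ at the other steps before
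$m$. This is a bad branch.
\end{proof}

An arbitrary ground term can contain further constants and binders, and the tests
do not exclude this. The next lemma shows that it is harmless.

\begin{lem}
\label{lem:extract}
Let $M : \rho$ be a ground term that passes $\Flat$ and every $\Kind_p$ and that
satisfies $\sem{M\>\Reach(x)} \ge 1$. Then there is a script $M_0$ with
$\sem{M_0} \le \sem{M}$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:pure}, we may assume that the only constants in $M$ are $\lor$
and $\bot$. Every subterm of type $o$ is then a disjunction of copies of $\bot$ and
of variable-headed terms, which we call its \emph{components}. Under any valuation,
its value is the maximum of the values of its components.

Each of the tests $\Reach(x)$, $\Flat$, and $\Kind_p$ induces a valuation. It
interprets $c_r$ by the test's $C_r$, and it interprets a token of kind $p'$ by $I$,
$\Phi$, and $E^p_{p'}$, respectively. We indicate these valuations by subscripts.
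Under $\Flat$, every term headed by a token or by some $c_r$ has a value of at
least~1. Since $\sem{\Phi}(1) = 2$, this implies the following, whatever values any
other variables have:
\begin{itemize}
\item[$(\dagger)$] If $z$ is a token and $\sem{z\>N}_\Flat \le 1$, then no component
  of $N$ is headed by a token or by some $c_r$.
\end{itemize}

Let $K : o$ be a term over $\lor$ and $\bot$ whose free variables are among $\bar c$
and some tokens with given kinds. Suppose that
\[
  \sem{K}_\Reach \ge 1 \qquad\quad
  \sem{K}_\Flat \le 1 \qquad\quad
  \sem{K}_{\Kind_p} \le 1 \text{ for all $p$}
  \tag{$*$}
\]
We show by induction on $K$ that there is a chain of steps $K^0$, of the form $K_1$
in Definition~\ref{def:script}, that satisfies (S1)--(S3) with the given tokens in
scope and whose value is at most that of $K$ under every valuation. Applying this to
the body of $M = \lambda a_0\>\bar c.\> K$ proves the lemma.

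Some component of $K$ satisfies $(*)$, so we may assume that $K$ is variable-headed.
If $K = z\>N$ for a token $z$, then $N$ has no components by $(\dagger)$, and so
$\sem{K}_\Reach = 0$, a contradiction. Hence
\[
  K = c_r\> (\lambda w.\>U)\> (\lambda w.\>V)\> (\lambda a\>b.\> K')
\]
for some rule $r = (q,\mathit{op},q')$. We give $a$ the kind $q'$ and $b$ the kind
$j(r)$.

We first analyze $U$. The check $\Kind_q$ has the disjunct $f\>(u\>x)$, so $U$ has the
value 0 under $\Kind_q$ with $w \mapsto 1$. Under this valuation, a term has a
positive value if it is $w$, is headed by one of $\bar c$, or is headed by a token of
a kind other than $q$. Thus, every component of $U$ has the form $z\>N$ for a token
$z$ of kind $q$. The check $\Flat$ has the disjunct $u\>\bot$, so $(\dagger)$ applies
to $z\>N$ with $w \mapsto 0$. It shows that $N$ has no component other than $w$.
Consequently, each component of $U$ is equivalent, under all valuations, to $z\>w$ or
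to $z\>\bot$ for some token $z$ of kind $q$. If $\mathit{op} = \mathsf{dec}_i$, the
same argument with $\Kind_i$ gives the same description of $V$, with tokens of
kind~$i$.

Under $\Reach$, the term $\lambda w.\>U$ therefore denotes the identity if some
component is equivalent to $z\>w$, and it denotes the constant function 0 otherwise.
The same holds for $\lambda w.\>V$ if $r$ is a decrement. Since
$\sem{K}_\Reach \ge 1$, the constant function is excluded in both cases. We obtain a
token $z_U$ of kind $q$ with $\sem{z_U} \le \sem{\lambda w.\>U}$ under every
valuation. If $\mathit{op} = \mathsf{dec}_i$, we likewise obtain a token $z_V$ of kind
$i$ with $\sem{z_V} \le \sem{\lambda w.\>V}$. If $r$ is not a decrement, this
inequality holds for $z_V = O$.

If $q' = \qhalt$, let $K^0 = c_r\> z_U\> z_V\> (\lambda a\>b.\>\bot)$. Otherwise,
$\sem{K'}_\Reach = \sem{K}_\Reach$. In $\Flat$ and $\Kind_p$, the call to $k$ is a
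disjunct, and its arguments are the interpretations of $a$ and $b$. Hence $K'$
satisfies $(*)$. Let $K^0 = c_r\> z_U\> z_V\> (\lambda a\>b.\>K'^0)$, where $K'^0$ is
given by the induction hypothesis. In either case, $\sem{K^0} \le \sem{K}$ because
every valuation interprets $c_r$ by a monotone function.
\end{proof}

\subsection{Undecidability}

\begin{defi}
\label{def:pair}
Let $y : \rho$ be a variable, and let $T$ be the disjunction of the terms $y\>X$ for
all checks $X$. The \emph{pair} of the machine consists of the terms
\[
  t = (y\>\Reach(T)) \lor \bot \qquad\qquad s = y\>\Reach(f\>x)
\]
\end{defi}

The pair is computable from the machine. Both terms are monomorphic and have type
$o$. They contain no symbols other than $\lor$ and $\bot$ and no free variables other
than $x$, $f$, and $y$, whose type orders are 1, 2, and 5.

\begin{thm}
\label{thm:main}
Let $(t,s)$ be the pair of a two-counter machine.
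\begin{enumerate}
\item[(1)] If the machine does not halt, then $t\theta \succ s\theta$ for every
  grounding $\theta$ and every weakly admissible $\succ$.
\item[(2)] If the machine halts, there is a grounding $\theta$ such that
  $s\theta \succ t\theta$ for every weakly admissible $\succ$.
\end{enumerate}
\end{thm}

\begin{proof}
For a ground term $M : \rho$, let $T_M$ be the $(f,x)$-term $T\{y \mapsto M\}$.

\Case{Claim 1}
Let $M = y\theta$, and let $H = \lambda w.\> M\>\Reach(w)$, a ground term of type
$o \to o$. By (A3), we have $t\theta \succ H\>(T_M\theta)$. Since
$s\theta = H\>((f\>x)\theta)$, it suffices to show
$H\>(T_M\theta) \succeq H\>((f\>x)\theta)$. If $H$ ignores its argument, the two sides
are equal.

Otherwise, $x$ occurs in $H\>x = M\>\Reach(x)$, so this term has a value of at least 1
by Lemma~\ref{lem:lower}(0). Suppose that $M$ passes all checks. By
Lemma~\ref{lem:extract}, there is a script $M_0$ with $\sem{M_0} \le \sem{M}$, which
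then passes all checks as well. By Lemmas \ref{lem:scripts-pass}
and~\ref{lem:honest}, the machine halts, a contradiction. Hence $\sem{T_M} = 2$.
Lemma~\ref{lem:lower}(2) gives $T_M\theta \succeq (f\>x)\theta$, and
Lemma~\ref{lem:mono} concludes.

\Case{Claim 2}
Let $M$ be an honest script. By Lemma~\ref{lem:scripts-pass}, substituting $M$ for $y$
turns $t$ into $T_M \lor \bot$ and $s$ into $f\>x$, and $\sem{T_M \lor \bot} \le 1$.
The only constants in $T_M \lor \bot$ are $\lor$ and $\bot$, so
Lemma~\ref{lem:upper} provides the instances of $f$ and $x$.
\end{proof}

\begin{cor}
\label{cor:hard}
For every weakly admissible order $\succ$, the relations $\succ^\forall$ and
$\succeq^\forall$ are $\Pi^0_1$-hard, even on monomorphic terms over $\lor$ and $\bot$
with three variables of type order at most five. If $\succ$ is decidable, they are
$\Pi^0_1$-complete.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, a machine's pair belongs to either relation if and only if
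the machine does not halt. If $\succ$ is decidable, counterexamples $\theta$ can be
enumerated.
\end{proof}

Because the reduction does not depend on the order, it also applies when the order is
chosen after seeing the terms.

\begin{cor}
It is undecidable whether, for given terms $t$ and $s$, some admissible order
satisfies $t \succ^\forall s$. It is also undecidable whether all admissible orders do.
\end{cor}

\begin{proof}
Admissible orders exist. Hence, on the pair of a machine, both properties are
equivalent to nonhalting.
\end{proof}

\begin{cor}
\label{cor:productive}
Suppose that an algorithm enumerates a set $R$ of pairs $(t,s)$, each of which
satisfies $t \succeq^\forall s$ for some weakly admissible order. From the algorithm,
one can compute a pair $(t,s) \notin R$ such that $t \succ^\forall s$ for all weakly
admissible orders.
\end{cor}

\begin{proof}
From the algorithm, we obtain an enumeration of the machines whose pair is in $R$. By
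Theorem~\ref{thm:main}(2), none of them halts. The complement of a
$\Sigma^0_1$-complete set is productive: From an enumeration of a subset of it, one can
compute an element outside that subset \cite{rogers}. We thus compute a nonhalting
machine whose pair is not in $R$ and apply Theorem~\ref{thm:main}(1).
\end{proof}

\section{The Second-Order Level}
\label{sec:second}

A \emph{second-order term} is a monomorphic term of base type built by application
from variables and parameter-free constants, all of type order at most two. Such a
term contains no $\lambda$. Its variables still range over all ground terms. On these
terms, decidability depends on the ground order.

\subsection{$\lambda$KBO and $\lambda$LPO}

For the two existing orders, routine reductions suffice, because we know how the orders
are defined.

\begin{prop}
Let $\succ$ be an admissible instance of the ground $\lambda$LPO, or of the ground
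$\lambda$KBO with finite weights and all argument coefficients equal to 1. Then
$\succ^\forall$ is undecidable on second-order terms.
\end{prop}

\begin{proof}
We treat the two orders separately.

\Case{Case $\lambda$LPO}
Unifiability of second-order terms over one binary symbol and two nullary symbols is
undecidable \cite{goldfarb}. We take these symbols to be $\lor$, $\top$, and $\bot$.
The rest of the signature does not affect unifiability: In a unifier, every other
constant with result type $o$ can be replaced by a function that returns $\bot$. Let
$*$ be the larger of $\land$ and $\lor$ in the precedence, and let $\circ$ be the
smaller. Given $u, v : o$, let
\[
  t = ((u * u) * \top) \circ ((v * v) * \top) \qquad\qquad s = (u * v) * \bot
\]
If $u\theta = v\theta$, then $s\theta$ exceeds both arguments of $t\theta$ by (A2) and
(A4), so $s\theta \succ t\theta$ by the precedence rule. If $u\theta \succ v\theta$,
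then $(u*u)\theta \succ (u*v)\theta$, so the first argument of $t\theta$ exceeds
$s\theta$ by the lexicographic rule. If $v\theta \succ u\theta$, the second argument
does. Hence $t \succ^\forall s$ if and only if $u$ and $v$ are not unifiable.

\Case{Case $\lambda$KBO}
Write a polynomial $P \in \mathbb{N}[k_1,\dots,k_n]$ as a sum of monomials
$k_{i_1} \cdots k_{i_m}$, with repetitions. Let $\hat P(x)$ be the disjunction of the
corresponding terms $y_{i_1}\>(\cdots(y_{i_m}\>x))$. Given $P_1$ and $P_2$, let
$t = \hat P_1(x) \lor \hat P_2(\top)$ and $s = \hat P_2(x)$. Suppose that $y_i\theta$
uses its argument $k_i$ times and that $x\theta$ outweighs $\top$ by $e \ge 0$. Then the
weight of $t\theta$ minus that of $s\theta$ is $c + (P_1(\bar k) - P_2(\bar k))\,e$, where
$c > 0$ does not depend on $x\theta$. Every $\bar k$ is possible, and $e$ is unbounded.
Hence $t \succ^\forall s$ if and only if $P_1 \ge P_2$ on $\mathbb{N}^n$. With
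$P_1 - P_2 = D^2 - 1$, this says that the integer polynomial $D$ has no zero in
$\mathbb{N}^n$, which is undecidable \cite{matiyasevich}.
\end{proof}

\subsection{The Table Order}

The two reductions exploit that the order tells us a lot about applied variables. We now
define an order that tells us little. It uses the infinitely many $\diff$ constants to
let a variable imitate any finite monotone behavior. The remaining constraints are
linear and can be solved in Presburger arithmetic, much as weight constraints are for
the first-order KBO \cite{korovin-voronkov}.

We view ground terms as first-order trees by the injective encoding of Bentkamp et al.\
\cite[Definition~3.4 and Lemma~3.5]{orders}. The \emph{labels} of these trees are the
constants, the De Bruijn indices together with their numbers of arguments, and the
binders $\lambda\langle\tau\rangle$. Let $\word(t)$ list the labels of $t$ in preorder.
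Each label has a fixed arity, so $\word(t)$ determines $t$, and no such word is a proper
prefix of another.

\begin{defi}
An $n$-ary \emph{table} is a finite set $\Theta \subseteq \mathbb{N}^n \times \mathbb{N}$.
It defines the monotone function
$\Theta(\bar m) = \max\,\{e \mid (\bar m', e) \in \Theta \text{ and } \bar m' \le \bar m\}$,
where tuples are compared componentwise. To each $\diff$ constant that takes $n$ curried
arguments, we computably assign an $n$-ary table and a tag, \emph{low} or \emph{high}. We
do so in such a way that, for each type, every combination of a table and a tag is used
infinitely often. All other labels get the empty table. Let $\Theta_g$ be the table of the
label $g$. Order the labels as follows:
\[
  \top \;<\; \bot \;<\; \text{low constants} \;<\; \text{all other labels}
  \;<\; \text{high constants}
\]
Each of the last three blocks is ordered by a computable enumeration. Let $\ell(t)$ be the
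number of binders in $\word(t)$, and define the weight recursively by
\[
  W(g(t_1,\dots,t_n)) = 1 + \sum\nolimits_i W(t_i) + \Theta_g(W(t_1),\dots,W(t_n))
\]
The \emph{table order} $\succ_\tab$ compares the triples $(\ell(t), W(t), \word(t))$
lexicographically, where words are also compared lexicographically.
\end{defi}

\begin{lem}
\label{lem:tab-admissible}
The table order is decidable and admissible.
\end{lem}

\begin{proof}
Decidability and totality are clear. The length of $\word(t)$ is at most $W(t)$, and words
of bounded length over a well-ordered alphabet are well ordered. This gives (A1). For (A2),
a context adds the same amount to $\ell$ on both sides, acts on $W$ by a strictly
increasing function, and surrounds both words by the same prefix and suffix. For (A3), a
proper subterm has no more binders and a smaller weight. Condition (A4) holds because
$\top$ and $\bot$ have no binder, weigh 1, and are the smallest labels. For (A5), applying
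$u$ to a constant deletes one binder and replaces its variable by that constant, so $\ell$
decreases.
\end{proof}

Call an instance $\lambda w_1 \ldots w_n.\> C$ of a variable of type order at most two
\emph{regular} if the head of $C$ is a constant other than $\top$ and $\bot$, every $w_i$
occurs in $C$, and the first occurrences come in the order $w_1,\dots,w_n$ in preorder.
Here, $n = 0$ is allowed. A grounding substitution is regular if it maps the variables
under consideration to regular instances.

We extend $\word$ to second-order terms by treating variables as labels. If $t \not= s$, let
$g$ and $h$ be the labels of $\word(t)$ and $\word(s)$ at their first difference. We say that
$t$ \emph{prevails} over $s$ if $t \not= s$ and either $g$ and $h$ are constants with $g > h$
or $g$ is a variable and $h \in \{\top,\bot\}$.

\begin{lem}
\label{lem:prevail}
Let $t$ and $s$ be second-order terms.
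\begin{enumerate}
\item[(1)] If $t$ prevails over $s$, then $\word(t\theta) > \word(s\theta)$ for every regular
  $\theta$.
\item[(2)] Otherwise, for any choice of a table for each variable, there is a $\theta$ that
  maps each variable to a $\diff$ constant with that table and satisfies
  $\word(t\theta) \le \word(s\theta)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first claim is proved by induction on $t$. If the heads differ, they are $g$ and $h$. The
head of $s\theta$ is then $h$, and the head of $t\theta$ is larger. If the heads agree, let
$t_i$ and $s_i$ be the first arguments that differ. Then $t_i$ prevails over $s_i$. By
regularity, no copy of a later argument precedes the first copy of the $i$th argument. Thus,
the two words agree up to that copy, and the induction hypothesis applies.

The second claim is trivial if $t = s$. Otherwise, it suffices to make the image of $g$
smaller than that of $h$. If $h$ is a variable, choose its image last, as a sufficiently large
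high constant. If $h$ is a constant and $g$ is a variable, then $h$ lies in the middle block,
and we map $g$ to a low constant. If both are constants, $g < h$ holds already.
\end{proof}

\begin{lem}
\label{lem:presburger}
Let $t$ and $s$ be second-order terms. Introduce an unknown $n_u \in \mathbb{N}$ for each of
their subterms $u$ of base type. If $u$ has the arguments $\bar u$, abbreviate
$e_u = n_u - 1 - \sum_i n_{u_i}$. There is a regular $\theta$ with
$s\theta \succeq_\tab t\theta$ if and only if these constraints are satisfiable:
\begin{enumerate}
\item[(C1)] $e_u = 0$ if the head of $u$ is a constant, and $e_u \ge 0$ if it is a variable;
\item[(C2)] if $u = y\>\bar u$, $v = y\>\bar v$, and $n_{u_i} \le n_{v_i}$ for all $i$, then
  $e_u \le e_v$;
\item[(C3)] $n_t < n_s$ if $t$ prevails over $s$, and $n_t \le n_s$ otherwise.
\end{enumerate}
\end{lem}

\begin{proof}
Given a solution, associate with each variable $y$ the table consisting of the entries
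$((n_{u_i})_i,\, e_u)$ for the subterms $u = y\>\bar u$. By (C2), this table maps $(n_{u_i})_i$
to $e_u$. Let $\theta$ map the variables to $\diff$ constants with these tables, chosen by
Lemma~\ref{lem:prevail}(2) if $t$ does not prevail. Then $\theta$ is regular, and by induction,
$\ell(u\theta) = 0$ and $W(u\theta) = n_u$ for every subterm $u$. By (C3),
$s\theta \succeq_\tab t\theta$.

Conversely, let $\theta$ be regular with $s\theta \succeq_\tab t\theta$. For a variable $y$ with
$y\theta = \lambda \bar w.\>C$, let $k_i \ge 1$ be the number of occurrences of $w_i$ in $C$, let
$c \ge 1$ be the number of other nodes of $C$, and let $l$ be the number of binders among them.

\Case{Case $\ell(t\theta) = \ell(s\theta)$}
Let $n_u = W(u\theta)$. Parameter-free constants have the empty table, so $e_u = 0$ if the head
of $u$ is a constant. For $u = y\>\bar u$, we have
\[
  e_u = (c - 1) + \sum\nolimits_i (k_i - 1)\, n_{u_i} + S_y((n_{u_i})_i)
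\]
where $S_y$ sums the table values at the $c$ nodes of $C$. The function $S_y$ is monotone,
because the weight of each subtree of $C$ is a monotone function of the weights substituted for
$\bar w$. This gives (C1) and (C2). We have $n_t \le n_s$, and if $t$ prevails over $s$,
Lemma~\ref{lem:prevail}(1) rules out equality.

\Case{Case $\ell(t\theta) < \ell(s\theta)$}
Let $n_u = |\word(u\theta)| + N \ell(u\theta)$, where $N > |\word(t\theta)|$. Then $n_t < n_s$.
Again, $e_u = 0$ if the head of $u$ is a constant. For $u = y\>\bar u$, we have
$e_u = (c - 1) + Nl + \sum_i (k_i - 1)\, n_{u_i}$, which gives (C1) and (C2).
\end{proof}

\begin{thm}
\label{thm:second}
The table order is admissible, and its exact extension is decidable on second-order terms.
\end{thm}

\begin{proof}
Admissibility is Lemma~\ref{lem:tab-admissible}. By totality, $t \succ_\tab^\forall s$ fails if
and only if $s\theta \succeq_\tab t\theta$ for some grounding $\theta$. Every ground instance of a
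variable of $t$ or $s$ has one of the forms
\[
  \lambda\bar w.\> w_i \qquad
  \lambda\bar w.\> \top \qquad
  \lambda\bar w.\> \bot \qquad
  \lambda\bar w.\> G\> w_{i_1} \ldots w_{i_m}
\]
where $G$ is regular and $i_1,\dots,i_m$ are distinct. Substitute a well-typed form for each
variable, with a fresh variable in place of $G$. There are finitely many ways to do so, and each
yields a pair of second-order terms for which only regular substitutions need to be considered.
By Lemma~\ref{lem:presburger}, each of these problems is the satisfiability problem of a
Presburger formula, which is decidable.
\end{proof}

\begin{rem}
Theorem~\ref{thm:second} concerns the comparison of two terms, as needed to orient an equation.
It does not extend to literals, which are compared as multisets. For any admissible order and
ground $u, v : o$, the multiset $\{u \lor u,\, v \lor v\}$ exceeds $\{u \lor v,\, u \lor v\}$ if
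and only if $u \not= v$, so unification reduces to that problem directly.
\end{rem}

\section{Examples}
\label{sec:examples}

\begin{exa}
By Lemma~\ref{lem:mono} and (A3), every weakly admissible order satisfies
$y\>(y\>x) \lor \bot \succ^\forall y\>x$. The nonground $\lambda$LPO misses this comparison
because it would need $y\>x \succsim x$. For $\lambda$KBO with all weights and coefficients equal
to 1, the weight difference is $2 + k\,w_y + k^2 w_x - k\,w_x$, where $k$ counts the copies that
$y$ makes of its argument and $w_x, w_y$ are the weight indeterminates. The algorithm of
Bentkamp et al.\ \cite[Sect.~7.1]{orders} gives up because of the negative coefficient. This gap
could be closed by a special rule. Corollary~\ref{cor:productive} produces a new gap for any
sound algorithm repaired in this way.
\end{exa}

\begin{exa}
Let $\mathsf{c}$ be a constant of type $(\gamma \to o) \to o$. Instances of $y$ in
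Theorem~\ref{thm:main} can give rise to terms such as $u = \mathsf{c}\>(\lambda g.\> f\>(g\>x))$,
whose value is 2. The argument of $f$ contains the bound variable $g$, so (A2) does not allow us
to replace it by $x$. Condition (A5) removes the obstacle:
\[
  u\theta \succeq (\lambda g.\> f\>(g\>x))\theta
  \succ (f\>(\mathsf{d}_\gamma\>x))\theta \succeq (f\>x)\theta
\]
\end{exa}

\begin{exa}
Consider the machine with the rules $(q_0,\mathsf{inc}_1,q_1)$, $(q_1,\mathsf{dec}_1,q_2)$, and
$(q_2,\mathsf{dec}_1,\qhalt)$, numbered 1 to 3. It does not halt, but it has the script
\[
  \lambda a_0\>\bar c.\> c_1\>a_0\>O\>(\lambda a_1\>b_1.\> c_2\>a_1\>b_1\>
  (\lambda a_2\>b_2.\> c_3\>a_2\>b_1\>(\lambda a_3\>b_3.\>\bot)))
\]
which spends $b_1$ twice. Under the check $\Once$, the call $k\>O\>\Phi$ at the first step
evaluates to $\Phi\>(\Phi\>(\bot \lor \bot) \lor \bot)$. The outer $\Phi$ supplies an $f$, and the
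inner one supplies an $x$ below it. Hence, if $\theta$ maps $y$ to this script, then
$T\theta \succeq (f\>x)\theta$ for all instances of $f$ and $x$.
\end{exa}

\section{Conclusion}
\label{sec:conclusion}

We showed that every admissible order has a $\Pi^0_1$-hard exact extension as soon as variables
of type order five are allowed. The nonground comparisons of $\lambda$KBO and $\lambda$LPO can
therefore be strengthened indefinitely, but neither a better algorithm nor a different admissible
order can make them complete. For monomorphic second-order terms without $\lambda$s and
parameters, a different order does help. We make no claim that the table order orients more
equations than the existing orders; it shows that the lower bound needs more than the
undecidability of unification. We do not know whether some admissible order has a decidable
exact extension for variables of type order three or four, or for second-order variables in the
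presence of $\lambda$s.

\end{document}
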